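\documentclass[11pt]{article}
\usepackage[a4paper, total={6.5in, 9.8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[capitalise]{cleveref}
\crefname{equation}{}{}
\crefname{assumption}{Assumption}{Assumptions}
\crefname{fact}{Fact}{Facts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\f}[1]{\mathbf{#1}}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\Range}{\operatorname{Range}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\err}{\mathcal{E}}

\title{How Close Conjugate Gradient Comes to Solving\\ an Inconsistent System}
\author{Claude}
\date{Autonomous unpublished manuscript}

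\begin{document}
\maketitle

\begin{abstract}
On an inconsistent symmetric system $\f{Ax}=\f b$, the conjugate gradient (CG) method never reaches a least-squares solution, although its iterates often improve for a while before they blow up. We determine how close the unmodified method gets in exact arithmetic, barring breakdown. For every symmetric matrix and every $k$, one of the iterates $\f x_0,\dots,\f x_k$ lies within $(\pi/\sqrt3)\|\f A^\dagger\|\rho_k$ of a least-squares solution, where $\rho_k$ is the residual norm of the minimum residual method at step $k$. The constant becomes $\pi/2$ for consistent systems and $1$ for semi-definite matrices, and all three constants are best possible. They replace a factor $\sqrt{k+1}$ in the known bound. Approaching the pseudo-inverse solution costs an extra logarithmic factor, whose sharp coefficient is $1/2$. For semi-definite matrices, we also find the exact worst case of the smallest CG residual for every condition number, and for indefinite matrices we find it asymptotically. The proofs represent a run of CG as a string of unit length carrying masses of either sign.
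\end{abstract}

\section{Introduction}
Let $\f A\in\mathbb R^{d\times d}$ be symmetric, possibly singular and indefinite, and suppose that the conjugate gradient (CG) method of Hestenes and Stiefel \cite{HS} is applied to
\begin{equation}\label{eq:system}
\f{Ax}=\f b .
\end{equation}
If $\f b$ has a component $\f b^\perp\neq\f0$ in the null space of $\f A$, then \cref{eq:system} is inconsistent, and the best one can hope for is a normal solution, that is, a minimizer of $\|\f b-\f{Ax}\|$. The minimum residual method (MINRES) \cite{PS} finds one. CG does not. Kaasschieter \cite{Kaa} pointed out that it can diverge, and Lim, Liu and Roosta \cite{LLR} proved that, unless $\f{Ab}=\f0$, none of its iterates is a normal solution.

The experiments in \cite{LLR} suggest that there is more to say. On a Poisson problem with Neumann conditions, CG ends with a relative error of $8.7\times10^{13}$. On the way, it passes through an iterate with relative error $0.0992$, against $0.0841$ for the converged MINRES solution. This raises the question that we answer here: \emph{how close to a solution must CG come before it leaves?}

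Two lines of work bear on it. Rebjock and Boumal \cite{RB} study CG when a positive definite problem is augmented by eigenvalues near zero on which $\f b$ has small weight, and they exhibit a good iterate before the blow-up. Their analysis is perturbative and needs the main part of the spectrum to be positive. Without such restrictions, the best tool known to us is the comparison
\begin{equation}\label{eq:CM}
\min_{j\le k}\|\f r_j\|\le\sqrt{k+1}\,\rho_k
\end{equation}
between the CG residuals $\f r_j$ and the MINRES residual norm $\rho_k$; see Saad \cite{Saad} and Chen and Meurant \cite{CM}, and \cite{GDK} for an earlier bound of this kind. Chen and Meurant show that \cref{eq:CM} is sharp, and they derive an error bound with the same factor $\sqrt{k+1}$. On an indefinite matrix with condition number $\kappa$, MINRES may need on the order of $\kappa\log(\|\f b\|/\|\f b^\perp\|)$ steps to bring $\rho_k$ near $\|\f b^\perp\|$. For our question, \cref{eq:CM} therefore loses the square root of that number. Sharp iteration-independent error bounds are known for positive definite matrices \cite{CP}, but we know of none for indefinite or inconsistent systems.

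\subsubsection*{Contributions}
We work in exact arithmetic and assume that CG does not break down. Our results are as follows.
\begin{enumerate}[label=(\roman*)]
\item For the error, $\sqrt{k+1}$ can be replaced by an absolute constant (\cref{thm:error}). The best constant is $\pi/\sqrt3$ over all symmetric systems, $\pi/2$ over consistent systems, and $1$ over positive semi-definite (PSD) matrices. A randomized stopping rule achieves this order of accuracy without spectral information (\cref{cor:stop}).
\item The distance to the pseudo-inverse solution carries a further logarithmic factor, and we find its sharp coefficient (\cref{thm:pinv}).
\item For the residual, $\sqrt{k+1}$ can be replaced by a quantity that depends only on the spectrum (\cref{thm:res}). For PSD matrices, the resulting bound is attained for every $\kappa>1$ (\cref{cor:res}).
\end{enumerate}
\cref{tab} lists what these results give for a complete run on an inconsistent system.

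\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Minimum over all CG iterates of & In units of & PSD & Symmetric\\ \hline
Distance to the normal solutions & $\|\f A^\dagger\|\|\f b^\perp\|$ & $1$ & $\pi/\sqrt3$\\ \hline
Distance to $\f A^\dagger\f b$ & $\|\f A^\dagger\|\|\f b^\perp\|$ & \multicolumn{2}{c|}{$\frac12\log(\|\f b\|/\|\f b^\perp\|)+5$}\\ \hline
Squared residual norm & $\|\f b^\perp\|^2$ & $\frac\pi2\sqrt{\kappa+1}$ & $\pi\sqrt{\kappa^2+1}$\\ \hline
\end{tabular}
\caption{Upper bounds for CG on inconsistent systems. The first row is sharp, and so are the leading terms of the other two.}\label{tab}
\end{table}

After fixing notation, we recall the properties of CG that we need in \cref{sec:review}. \cref{sec:main} proves the upper bounds, and \cref{sec:examples} gives the examples that match them. The inequality behind the constants $\pi/\sqrt3$ and $\pi/2$ is proved in \cref{sec:appendix}.

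\subsubsection*{Notations and Definitions}
Bold letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean or spectral norm. With $\f A^\dagger$ the Moore--Penrose inverse, we set
\[
\f P=\f A^\dagger\f A,\qquad \f b^\perp=(\f I-\f P)\f b,\qquad \delta=\|\f b^\perp\|,\qquad \mu=1/\|\f A^\dagger\|,\qquad \kappa=\|\f A\|/\mu .
\]
We assume $\f{Ab}\ne\f0$. The Krylov subspaces are $\K_0=\{\f0\}$ and $\K_k=\operatorname{Span}\{\f b,\dots,\f A^{k-1}\f b\}$. Their largest dimension is the grade $g$, and we write $n=g-1$. The unit vectors of $\mathbb R^g$ are $\f e_0,\dots,\f e_n$.

\begin{definition}[Error and Minimal Residual]
The normal solutions are the vectors $\f x$ with $\f{Px}=\f A^\dagger\f b$. For an iterate $\f x_k$ with residual $\f r_k=\f b-\f{Ax}_k$, the distance to this set is
\[
\err_k=\|\f{Px}_k-\f A^\dagger\f b\|=\|\f A^\dagger\f r_k\|.
\]
The minimal residual at step $k$ is $\rho_k=\min_{\f x\in\K_k}\|\f b-\f{Ax}\|$.
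\end{definition}

\section{Conjugate Gradient: Review}\label{sec:review}
All iterates below are those of \cref{alg:cg}. Following \cite{LLR}, we exclude division by zero.

\begin{algorithm}[htbp]
\caption{Conjugate Gradient}\label{alg:cg}
\begin{algorithmic}[1]
\State $k=0$, $\f x_0=\f0$, $\f r_0=\f p_0=\f b$
\While{$\f{Ap}_k\ne\f0$}
\State $\alpha_k=\|\f r_k\|^2/\lr{\f p_k,\f{Ap}_k}$
\State $\f x_{k+1}=\f x_k+\alpha_k\f p_k$, \quad $\f r_{k+1}=\f r_k-\alpha_k\f{Ap}_k$
\State $\f p_{k+1}=\f r_{k+1}+(\|\f r_{k+1}\|^2/\|\f r_k\|^2)\,\f p_k$, \quad $k=k+1$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{assumption}[No Unlucky Breakdown]\label{ass}
In \cref{alg:cg}, $\lr{\f p_k,\f{Ap}_k}\ne0$ whenever $\f{Ap}_k\neq\f0$.
\end{assumption}

This holds automatically for PSD matrices. The following fact is classical for consistent systems. The inconsistent case is in \cite[Property 1 and Lemma 1]{LLR}.

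\begin{fact}\label{fact:cg}
Under \cref{ass}, the vectors $\f r_0,\dots,\f r_k$ form an orthogonal basis of $\K_{k+1}$ for $0\le k\le n$, and $\lr{\f p_i,\f{Ap}_j}=0$ for $i\ne j$. The algorithm stops at $k=n$ if $\delta>0$. If $\delta=0$, it stops at $k=n+1$ with $\f r_{n+1}=\f0$.
\end{fact}

The space $\K_k$ is the affine hull of $\f x_0,\dots,\f x_k$. Minimizing the norm of an affine combination of orthogonal residuals gives the well-known relation \cite{Brown,CG}
\begin{equation}\label{eq:rho}
\rho_k^{-2}=\sum_{j=0}^k\|\f r_j\|^{-2},\qquad 0\le k\le n,
\end{equation}
from which \cref{eq:CM} follows.

\begin{remark}[Consistent Systems as a Limit]\label{rem:limit}
Suppose that $(\f A,\f b)$ is consistent and satisfies \cref{ass}. Append a zero row and column to $\f A$ and an entry $\delta>0$ to $\f b$. The new system has grade $g+1$ and the same non-zero eigenvalues. As $\delta\to0$, its first $g$ steps converge to those of the original system, because the limiting denominators are non-zero. For small $\delta$, it therefore runs to completion without breakdown. We use this to transfer bounds from inconsistent to consistent systems.
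\end{remark}

\section{Inconsistent Systems}\label{sec:main}
We first encode a run of CG in a one-dimensional object. Suppose that $\delta>0$ and that \cref{ass} holds. Since $\f I-\f P$ is a polynomial in $\f A$, we have $\f b^\perp\in\K_g$. Also, $(\f I-\f P)\f r_k=\f b^\perp$, so $\lr{\f r_k,\f b^\perp}=\delta^2$. Expanding $\f b^\perp$ in the basis of residuals gives
\begin{equation}\label{eq:sumrule}
\f b^\perp=\sum_{k=0}^n\ell_k\f r_k\quad\text{and}\quad\sum_{k=0}^n\ell_k=1,\qquad\text{where}\quad \ell_k=\frac{\delta^2}{\|\f r_k\|^2}.
\end{equation}
Thus the iterations divide the unit interval among themselves.

\begin{definition}[The String of a Run]
Let $t_k=\sum_{j<k}\ell_j$, so that $0=t_0<t_1<\dots<t_{n+1}=1$. For $1\le j\le n$, place the mass $m_j=\alpha_{j-1}/\ell_{j-1}$ at the node $t_j$, and let $M$ be the resulting signed measure. For a function $h$ on $[0,1]$, define
\[
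Q(h)=\iint G(s,s')h(s)h(s')\,dM(s)\,dM(s'),\qquad G(s,s')=\min\{s,s'\}-ss'.
\]
\end{definition}

By \cref{eq:rho}, $t_{k+1}=\delta^2/\rho_k^2$, and in particular $\rho_n=\delta$. The link between Jacobi matrices and strings goes back to Stieltjes and Krein \cite{GK}; see \cite{ZDS} for a recent use with the Lanczos process. What matters here is that inconsistency fixes the length of the string, and that the errors of all iterates are values of the single form $Q$.

\begin{lemma}\label{lem:string}
For $h$ with $h(0)=h(1)=0$, let $\f z(h)=\delta^{-1}\sum_{j=1}^nh(t_j)\alpha_{j-1}\f p_{j-1}$.
\begin{enumerate}[label=(\alph*)]
\item We have $\lr{\f z(f),\f{Az}(h)}=\int fh\,dM$ and $\|\f{Pz}(h)\|^2=Q(h)$.
\item If $h$ is continuous and piecewise $C^1$, then $\|\f{Az}(h)\|^2\le\int_0^1(h')^2$. Consequently,
\begin{equation}\label{eq:gap}
Q(h)\le\frac1{\mu^2}\int_0^1(h')^2\qquad\text{and}\qquad\Big|\int h^2\,dM\Big|\le\frac1\mu\int_0^1(h')^2 .
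\end{equation}
\item Let $t_k<t<t_{k+1}$ and $\psi_t(s)=s-1_{\{s>t\}}$. Then $\f{Px}_k-\f A^\dagger\f b=\delta\,\f{Pz}(\psi_t)$, and so
\[
\err_k^2=\delta^2V(t),\qquad\text{where}\quad V(t)=Q(\psi_t).
\]
Moreover, $(\f I-\f P)\f x_k=\gamma_k\f b^\perp$ with $\gamma_k=\sum_{j=1}^km_jt_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first identity follows from conjugacy and $\alpha_{j-1}^2\lr{\f p_{j-1},\f{Ap}_{j-1}}=\delta^2m_j$. For the second, unrolling the recurrence for $\f p_{j-1}$ gives $\alpha_{j-1}\f p_{j-1}=m_j\f w_j$ with $\f w_j=\sum_{i<j}\ell_i\f r_i$. These vectors satisfy $\lr{\f w_i,\f w_j}=\delta^2\min\{t_i,t_j\}$ and $(\f I-\f P)\f w_j=t_j\f b^\perp$. Hence $\lr{\f{Pw}_i,\f{Pw}_j}=\delta^2G(t_i,t_j)$.

(b) Since $\alpha_{j-1}\f{Ap}_{j-1}=\f r_{j-1}-\f r_j$, we have $\f{Az}(h)=\delta^{-1}\sum_k(h(t_{k+1})-h(t_k))\f r_k$. Its squared norm is $\sum_k(h(t_{k+1})-h(t_k))^2/\ell_k$, which is at most $\int_0^1(h')^2$ by the Cauchy--Schwarz inequality. Now \cref{eq:gap} follows from (a) and $\|\f{Pz}\|\le\|\f{Az}\|/\mu$.

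(c) By \cref{eq:sumrule}, the vector $\f x^\star=\sum_k\ell_k\f x_k=\sum_j(1-t_j)\alpha_{j-1}\f p_{j-1}$ has residual $\f b^\perp$, so it is a normal solution. Subtracting it from $\f x_k=\sum_{j\le k}\alpha_{j-1}\f p_{j-1}$ gives $\delta\,\f z(\psi_t)$. The last claim follows from $\f x_k=\sum_{j\le k}m_j\f w_j$.
\end{proof}

\subsection{Distance to the Normal Solutions}
When the masses change sign, an individual value $V(t)$ can be arbitrarily large compared with $\mu^{-2}$; see \cref{rem:random}. We therefore bound an average. The next lemma provides a probability distribution under which the mean of $Q(\psi_t)$ is at most the value of $Q$ at one continuous function, to which \cref{eq:gap} applies. Its proof is deferred to \cref{sec:appendix}.

\begin{lemma}[Averaging Inequality]\label{lem:avg}
Let either $0<T\le\frac12$ and $\omega=\pi/(2T)$, or $T=1$ and $\omega=\pi$. Put $a=\sqrt{2(1-T+T^2/3)}$ and
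\[
f(t)=\begin{cases}a\sin\omega t,&0\le t\le T,\\ a(1-t)/(1-T),&T<t\le1,\end{cases}
\qquad W(t)=\frac1{t(1-t)}\int_0^t\big(f(s)^2-s^2\big)\,ds .
\]
Then $W$ increases from $0$ to $1$ on $(0,T)$, and for masses of any signs,
\begin{equation}\label{eq:avg}
\int_0^TV(t)\,W'(t)\,dt\le Q(f).
\end{equation}
If $T=1$, then $W(t)\ge t$ for $t\ge\frac12$. If $T\le\frac12$, then $W'(t)\ge t/(8T^2)$ on $(0,T)$.
\end{lemma}

\begin{theorem}[Closest Approach to the Normal Solutions]\label{thm:error}
Under \cref{ass}, for every symmetric system and every $0\le k\le n$,
\[
\min_{j\le k}\err_j\le C\,\|\f A^\dagger\|\,\rho_k\qquad\text{with}\quad C=\frac{\pi}{\sqrt3}.
\]
One can take $C=\pi/2$ if the system is consistent, and $C=1$ if $\f A$ is PSD. None of these constants can be reduced. In particular, on every inconsistent system, some iterate satisfies $\err_j\le(\pi/\sqrt3)\|\f A^\dagger\|\|\f b^\perp\|$, and this is sharp.
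\end{theorem}
\begin{proof}
Let $\delta>0$. For $0<\tau\le1$, let $V_\tau$ be the smallest value of the step function $V$ on $(0,\tau)$. We claim that
\begin{equation}\label{eq:Vtau}
\mu^2\tau V_\tau\le\pi^2/3 .
\end{equation}
If $\tau\ge\frac12$, then \cref{lem:avg} with $T=1$ and \cref{eq:gap} give
\[
\mu^2\tau V_\tau\le\mu^2W(\tau)V_\tau\le\mu^2Q(f)\le\int_0^1(f')^2=\frac{\pi^2}3 .
\]
If $\tau\le\frac12$, we take $T=\tau$ and obtain
\begin{equation}\label{eq:smallT}
\mu^2TV_T\le\mu^2TQ(f)\le T\int_0^1(f')^2=\frac{\pi^2}4\Big(1-T+\frac{T^2}3\Big)+2T+\frac{2T^3}{3(1-T)}\le\frac{\pi^2}4+\frac{4T^3}3 .
\end{equation}
The last step uses $T-T^2/3\ge5T/6$ and $5\pi^2/24>2$. The right-hand side is less than $3$, which proves \cref{eq:Vtau}. For $\tau=t_{k+1}=\delta^2/\rho_k^2$, \cref{lem:string}(c) gives $\min_{j\le k}\err_j^2=\rho_k^2\tau V_\tau$. This proves the bound with $C=\pi/\sqrt3$.

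For a consistent system, apply \cref{rem:limit}. As $\delta\to0$, we have $t_{k+1}\to0$ for $k\le n$, so \cref{eq:smallT} yields $C=\pi/2$.

Now let $\f A$ be PSD, so that all masses are positive. By \cref{rem:limit}, we may assume $\delta>0$. Put $\tau=\min\{t_{k+1},\frac12\}$, choose $j\le k$ with $t_j<\tau\le t_{j+1}$, and let $t\in(t_j,t_{j+1})$. The function $h=G(\tau,\cdot)/\tau$ satisfies $|\psi_t|\le h$ at every node. By \cref{lem:string},
\[
\mu\err_j^2\le\delta^2\int\psi_t^2\,dM\le\delta^2\int h^2\,dM\le\frac{\delta^2}{\mu}\cdot\frac{1-\tau}\tau\le\frac{\delta^2}{\mu\,t_{k+1}}=\frac{\rho_k^2}\mu .
\]
Sharpness is shown in \cref{sec:ex:error}.
\end{proof}

For nonsingular $\f A$, we have $\rho_k\le\|\f A\|\|\f x-\f A^{-1}\f b\|$ for every $\f x\in\K_k$. Hence
\[
\min_{j\le k}\|\f x_j-\f A^{-1}\f b\|\le\frac\pi2\,\kappa\min_{\f x\in\K_k}\|\f x-\f A^{-1}\f b\| .
\]
For symmetric matrices, this removes the factor $\sqrt{k+1}$ from the error bound in \cite[(3.2)]{CM}.

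The proof also says when to stop. For PSD matrices, the first iterate with $\sum_{j\le k}\|\f r_j\|^{-2}\ge1/(2\delta^2)$ has $\err_k\le\delta/\mu$. Thresholding this sum is Hanke's stopping rule for ill-posed problems \cite{Hanke}. With a random threshold, it also works for indefinite matrices.

\begin{corollary}[Randomized Stopping]\label{cor:stop}
Let $\varepsilon\ge\delta>0$, and let $U$ be uniform on $(0,1)$. Under \cref{ass}, there is a first $k$ with $\sum_{j\le k}\|\f r_j\|^{-2}\ge\sqrt U/(2\varepsilon^2)$, and it satisfies $(\mathbb E\,\err_k^2)^{1/2}\le10\,\|\f A^\dagger\|\,\varepsilon$.
\end{corollary}
\begin{proof}
Put $T=\delta^2/(2\varepsilon^2)\le\frac12$. The rule selects the $k$ with $t_k<T\sqrt U\le t_{k+1}$. The density of $T\sqrt U$ on $(0,T)$ is $2t/T^2\le16W'(t)$. By \cref{eq:avg,eq:smallT}, $\mathbb E\,\err_k^2\le16\delta^2Q(f)\le48\delta^2/(\mu^2T)=96\varepsilon^2/\mu^2$.
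\end{proof}

\subsection{Distance to the Pseudo-inverse Solution}
While the iterates approach the set of normal solutions, they also drift along $\f b^\perp$. The drift accumulated by the time of a close approach is at most logarithmic.

\begin{theorem}[Closest Approach to the Pseudo-inverse Solution]\label{thm:pinv}
Let $\f b\notin\Range(\f A)$. Under \cref{ass},
\[
\min_{k\le n}\|\f x_k-\f A^\dagger\f b\|\le\Big(\frac12\log\frac{\|\f b\|}{\|\f b^\perp\|}+5\Big)\|\f A^\dagger\|\|\f b^\perp\| .
\]
Even for PSD matrices, the coefficient $\frac12$ cannot be reduced, whatever constant replaces $5$.
\end{theorem}
\begin{proof}
By \cref{eq:Vtau}, there are $k$ and $t\in(t_k,t_{k+1})$ with $t<\frac12$ and $V(t)\le2\pi^2/(3\mu^2)$. By \cref{lem:string}(c), $\|\f x_k-\f A^\dagger\f b\|^2=\delta^2(V(t)+\gamma_k^2)$. If $k=0$, then $\gamma_k=0$ and we are done.

Otherwise, let $h=G(t,\cdot)/(1-t)$. For $s\ne t$, we have $s\,1_{\{s<t\}}=h(s)\psi_t(s)+(1-s)h(s)$. Therefore
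\[
\gamma_k=\int h\psi_t\,dM+\int w^2\,dM,
\]
where $w(s)=\sqrt{(1-s)h(s)}$ on $[t_1,1]$, extended linearly to $w(0)=0$. Since $\int_0^1(h')^2=t/(1-t)\le1$, the first integral is at most $\|\f{Pz}(\psi_t)\|\|\f{Az}(h)\|\le\sqrt{V(t)}$ in absolute value. For the second, we integrate over $(0,t_1)$, $(t_1,t)$ and $(t,1)$ in turn:
\[
\int_0^1(w')^2=(1-t_1)+\int_{t_1}^t\Big(\frac1{4s(1-s)}-1\Big)ds+t=1+\frac14\log\frac{t(1-t_1)}{(1-t)t_1}.
\]
As $t_1=\delta^2/\|\f b\|^2$, this is at most $\Lambda=1+\frac12\log(\|\f b\|/\delta)$. By \cref{eq:gap}, $|\gamma_k|\le\Lambda/\mu+\sqrt{V(t)}$. Hence
\[
\sqrt{V(t)+\gamma_k^2}\le\Lambda/\mu+\sqrt{2V(t)}\le(\Lambda+2\pi/\sqrt3)/\mu\le(\Lambda+4)/\mu .
\]
Sharpness is shown in \cref{sec:ex:log}.
\end{proof}

\subsection{Residuals}
A small residual corresponds to a long segment of the string. The next result says that the spectrum limits how finely the string can be divided. For $0<\theta<\pi/2$, define
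\[
n_\theta=\lfloor\pi/\theta\rfloor,\qquad N(\theta)=n_\theta+\frac{\tan(\pi-n_\theta\theta)}{\tan\theta}\le\frac\pi\theta ,
\]
where the inequality follows from the convexity of the tangent.

\begin{theorem}[Smallest Residual]\label{thm:res}
Let $R$ be a real polynomial of degree at most $q$ with $R(0)=1$ and $|R(\lambda)|\le\cos\theta$ at every non-zero eigenvalue $\lambda$ of $\f A$. Under \cref{ass}, whether or not the system is consistent,
\[
\min_{j\le k}\|\f r_j\|^2\le q\,N(\theta)\,\rho_k^2,\qquad0\le k\le n .
\]
\end{theorem}
\begin{proof}
By \cref{rem:limit}, we may assume $\delta>0$. Split $\{0,\dots,k\}$ into consecutive blocks $I_0,\dots,I_\nu$, where $I_0$ has between $1$ and $q$ elements and the others have exactly $q$. If $k<n$, add the block $I_{\nu+1}=\{k+1,\dots,n\}$. Put $L_i=\sum_{j\in I_i}\ell_j$ and $L=\max_{i\le\nu}L_i$. Since $L\le q\max_{j\le k}\ell_j$ and $\sum_{i\le\nu}L_i=\delta^2/\rho_k^2$, it suffices to show that
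\begin{equation}\label{eq:goal}
\sum_{i=0}^\nu L_i\le N(\theta)L .
\end{equation}

The vectors $\f y_i=\delta^{-1}\sum_{j\in I_i}\ell_j\f r_j$ are orthogonal, satisfy $\|\f y_i\|^2=L_i$, and sum to $\f b^\perp/\delta$. Let $\f B=\f I-R(\f A)$. By \cref{fact:cg}, $\lr{\f r_i,R(\f A)\f r_j}=0$ for $|i-j|>q$, so the matrix $[\lr{\f y_i,\f{By}_j}]$ is tridiagonal. Its rows sum to zero because $\f{Bb}^\perp=\f0$. Hence there are constants $c_i$ such that
\[
\lr{\f z,\f{Bz}}=\sum_{i\ge1}c_i(\xi_{i-1}-\xi_i)^2\qquad\text{for}\quad\f z=\sum_i\xi_i\f y_i .
\]
Let $\mathcal Y$ be the space of such $\f z$ with $\sum_iL_i\xi_i=0$. It lies in $\Range(\f A)$, where the Rayleigh quotient of $\f B$ is between $1-\cos\theta$ and $1+\cos\theta$. The differences $\xi_{i-1}-\xi_i$ are free coordinates on $\mathcal Y$, so $c_i>0$.

Take real numbers $h_1,\dots,h_\nu$, set all other $h_i$ to zero, and let $\f v=\sum_i(h_{i+1}-h_i)\f y_i/L_i\in\mathcal Y$. Since $\lr{\f v,\f z}=\sum_{i\geq1}h_i(\xi_{i-1}-\xi_i)$, the maximum of $2\lr{\f v,\f z}-\lr{\f z,\f{Bz}}$ over $\mathcal Y$ equals $\sum_ih_i^2/c_i$. It follows that
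\[
\frac1{1+\cos\theta}\sum_{i=0}^\nu\frac{(h_{i+1}-h_i)^2}{L_i}\le\sum_{i=1}^\nu\frac{h_i^2}{c_i}\le\frac1{1-\cos\theta}\sum_{i=0}^\nu\frac{(h_{i+1}-h_i)^2}{L_i}.
\]
The middle term does not change when $h_i$ is replaced by $(-1)^ih_i$. Making this replacement on the left only and rearranging, we obtain
\begin{equation}\label{eq:form}
\sum_{i=0}^\nu\frac1{L_i}\Big(h_i^2+h_{i+1}^2-\frac{2h_ih_{i+1}}{\cos\theta}\Big)\ge0 .
\end{equation}

We deduce that
\begin{equation}\label{eq:arctan}
\sum_{i=0}^\nu\arctan\Big(\frac{L_i}L\tan\theta\Big)\le\pi .
\end{equation}
If not, there is $0<c<\tan\theta/L$ such that the angles $\vartheta_i=\arctan(cL_i)<\theta$ sum to $\pi$. This forces $\nu\ge2$. Put $\varphi_i=\sum_{j<i}\vartheta_j$ and $h_i=\sin\varphi_i$. Then $h_0=h_{\nu+1}=0$, and $h_1,\dots,h_\nu$ are positive. The addition formulas give
\[
\frac1{\tan\vartheta_i}\Big(h_i^2+h_{i+1}^2-\frac{2h_ih_{i+1}}{\cos\vartheta_i}\Big)=\sin\varphi_{i+1}\cos\varphi_{i+1}-\sin\varphi_i\cos\varphi_i ,
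\]
and these terms sum to zero. Since $\tan\vartheta_i=cL_i$ and $\cos\vartheta_i>\cos\theta$, the sum in \cref{eq:form} is negative, a contradiction.

The angles in \cref{eq:arctan} lie in $[0,\theta]$. By convexity, the sum of their tangents is at most $n_\theta\tan\theta+\tan(\pi-n_\theta\theta)$, which is \cref{eq:goal}.
\end{proof}

The sign change that leads to \cref{eq:form} is the device used by Forsythe and Straus \cite{FS} for optimal diagonal scaling. A related extremal problem, with equal lengths, is solved in \cite{BDSX}.

\begin{corollary}[Dependence on the Condition Number]\label{cor:res}
Let $\kappa>1$ and $0\le k\le n$. Under \cref{ass},
\[
\min_{j\le k}\frac{\|\f r_j\|^2}{\rho_k^2}\le
\begin{cases}
N(2\arctan\kappa^{-1/2})\le\frac\pi2\sqrt{\kappa+1},&\text{if $\f A$ is PSD},\\[2pt]
2N(2\arctan\kappa^{-1})\le\pi\sqrt{\kappa^2+1},&\text{in general.}
\end{cases}
\]
For every $\kappa>1$, an inconsistent PSD system attains $N(2\arctan\kappa^{-1/2})$ at $k=n$. For a sequence $\kappa\to\infty$, there are inconsistent systems whose ratio at $k=n$ is at least $\pi\sqrt{\kappa^2-1/4}$.
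\end{corollary}
\begin{proof}
Take $R(\lambda)=1-2\lambda^q/(\mu^q+\|\f A\|^q)$ with $q=1$ and $q=2$, respectively. Then $\theta=2\arctan\kappa^{-q/2}$ is admissible, and $\arctan x\ge x/\sqrt{1+x^2}$ for $x\geq0$. The examples are in \cref{sec:ex:error,sec:ex:res}.
\end{proof}

Finally, we record that the close approach does not last. The argument is the standard one for decay in functions of band matrices \cite{DMS}.

\begin{proposition}[Divergence in Exact Arithmetic]\label{prop:div}
Let $\delta>0$, let \cref{ass} hold, and define $k_*$ by $t_{k_*}<\frac12\le t_{k_*+1}$. If $k_*<k\le n$ and $R$ is a real polynomial of degree less than $k-k_*$ with $R(0)=1$, then $\|\f{Pr}_k\|\,\|R(\f A)\f P\|\ge\delta$.
\end{proposition}
\begin{proof}
The vector $\f y=t_{k_*+1}^{-1}\sum_{j\le k_*}\ell_j\f r_j$ satisfies $(\f I-\f P)\f y=\f b^\perp$ and $\|\f y\|^2\le2\delta^2$, so $\|\f{Py}\|\le\delta$. Since $R(\f A)\f y\in\K_k$, we have $0=\lr{\f r_k,R(\f A)\f y}=\delta^2+\lr{\f{Pr}_k,R(\f A)\f{Py}}$. Now apply the Cauchy--Schwarz inequality.
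\end{proof}

For a PSD matrix with $\kappa>1$, Chebyshev polynomials give
\[
\|\f{Pr}_k\|\ge\frac\delta2\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^{k-k_*-1}.
\]
Exponential growth of the residual, of the kind reported in \cite{LLR}, therefore occurs even without rounding errors.

\section{Extremal Examples}\label{sec:examples}
We now prove the sharpness claims. Every example is solved in closed form, and two of them use the following converse to the construction of the string.

\begin{lemma}\label{lem:real}
Any positive lengths $\ell_0,\dots,\ell_n$ with sum $1$ and any non-zero masses $m_1,\dots,m_n$ form the string of a system with $\delta=1$ that satisfies \cref{ass}. Its matrix is PSD if the masses are positive. Its non-zero eigenvalues are the eigenvalues of the problem
\begin{equation}\label{eq:pencil}
\frac{h_j-h_{j-1}}{\ell_{j-1}}+\frac{h_j-h_{j+1}}{\ell_j}=\lambda m_jh_j\quad(1\le j\le n),\qquad h_0=h_{n+1}=0 .
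\end{equation}
\end{lemma}
\begin{proof}
Let $\f u_j=\f e_{j-1}/\sqrt{\ell_{j-1}}-\f e_j/\sqrt{\ell_j}$, $\f A=\sum_j\f u_j\f u_j^\top/m_j$ and $\f b=\f e_0/\sqrt{\ell_0}$. The null space is spanned by the unit vector $\sum_k\sqrt{\ell_k}\,\f e_k$, so $\delta=1$. By induction, $\f r_k=\f e_k/\sqrt{\ell_k}$ and $\f p_k=\ell_k^{-1}\sum_{i\le k}\sqrt{\ell_i}\,\f e_i$, with $\f{Ap}_k=\f u_{k+1}/(m_{k+1}\ell_k)$ and $\alpha_k=m_{k+1}\ell_k$ for $k<n$. The non-zero eigenvalues of $\f A$ are the eigenvalues of the matrix $[\lr{\f u_j,\f u_i}/m_j]_{j,i}$, which gives \cref{eq:pencil}.
\end{proof}

\begin{remark}\label{rem:random}
Take lengths $(\frac12-\varepsilon,\,2\varepsilon,\,\frac12-\varepsilon)$ and masses $(1,-1)$. The matrix has trace zero, so its non-zero eigenvalues are $\pm\mu$ and $\mu^2\err_1^2=\|\f{Pr}_1\|^2=1/(2\varepsilon)-1$. The deterministic threshold that works for PSD matrices selects $\f x_1$. It can therefore fail by an arbitrary factor on indefinite matrices, even when $\kappa=1$.
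\end{remark}

\subsection{The Constants in \texorpdfstring{\cref{thm:error}}{Theorem 1}}\label{sec:ex:error}
For $\f A=\operatorname{diag}(1,0)$ and $\f b=(1,1)^\top$, we have $\f x_1=2\f b$ and $\err_0=\err_1=\delta=\mu=1$. This settles the PSD case.

One family settles the other two. Let $\f A$ be the $g\times g$ tridiagonal matrix with off-diagonal entries $1$ and diagonal $(1,0,\dots,0,-1)$, and let $\f b=\f e_0$. The leading principal minors of order less than $g$ equal $\pm1$. Hence CG does not break down, $\f r_k=\pm\f e_k$ for $k\le n$, and $\rho_n^2=1/g$. The eigenvalues and unit eigenvectors are
\[
2\cos\vartheta_i\quad\text{and}\quad\sqrt{2/g}\,\big(\cos((k+\tfrac12)\vartheta_i)\big)_{k=0}^n,\qquad\vartheta_i=(i+\tfrac12)\pi/g,\quad0\le i\le n .
\]
The system is thus inconsistent for odd $g$ and consistent for even $g$. Replacing $\vartheta_i$ by $\pi-\vartheta_i$ changes the sign of the eigenvalue and turns $\cos^2((k+\frac12)\vartheta_i)$ into $\sin^2((k+\frac12)\vartheta_i)$. Pairing these terms and using the classical sums of squared cosecants, we find, for every $k\le n$,
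\[
\err_k^2=\|\f A^\dagger\f e_k\|^2=\frac1{4g}\sum_{\cos\vartheta_i\ne0}\frac1{\cos^2\vartheta_i}=\begin{cases}(g^2-1)/(12g),&g\text{ odd},\\ g/4,&g\text{ even}.\end{cases}
\]
Since $\mu=2\sin(\pi/g)$ for odd $g$ and $\mu=2\sin(\pi/(2g))$ for even $g$, as $g\to\infty$ we get
\[
\frac{\mu\,\err_k}{\rho_n}=\begin{cases}\sqrt{(g^2-1)/3}\,\sin(\pi/g)\to\pi/\sqrt3,&g\text{ odd},\\ g\sin(\pi/(2g))\to\pi/2,&g\text{ even}.\end{cases}
\]
For odd $g$, we also have $\kappa=1/(2\sin(\pi/(2g)))$. Therefore $\|\f r_k\|^2/\delta^2=g\ge\frac\pi2\cot(\pi/(2g))=\pi\sqrt{\kappa^2-1/4}$ for all $k$, as claimed in \cref{cor:res}.

\subsection{The Logarithm in \texorpdfstring{\cref{thm:pinv}}{Theorem 2}}\label{sec:ex:log}
We discretize the critical weight in Hardy's inequality. Fix $\varepsilon>0$, and apply \cref{lem:real} with $t_j=e^{4\varepsilon(j-n-1)}$ and $m_j=\tanh(\varepsilon)/t_j$ for $j\ge1$. Then $\log(\|\f b\|/\delta)=2\varepsilon n$ and $\gamma_k=k\tanh\varepsilon$. From $2h_jh_{j+1}\le e^{2\varepsilon}h_j^2+e^{-2\varepsilon}h_{j+1}^2$, we get
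\[
\frac{(h_{j+1}-h_j)^2}{\ell_j}\ge\frac{h_{j+1}^2}{(1+e^{-2\varepsilon})t_{j+1}}-\frac{h_j^2}{(1+e^{2\varepsilon})t_j},\qquad1\le j\le n .
\]
Summing and adding $h_1^2/\ell_0=h_1^2/t_1$ gives $\sum_{j=0}^n(h_{j+1}-h_j)^2/\ell_j\ge\sum_{j=1}^nm_jh_j^2$. By \cref{eq:pencil}, $\mu\ge1$.

The products $m_j\ell_{j-1}$ and $m_j\ell_j$ are bounded below in terms of $\varepsilon$ alone, so $\|\f A\|\le C_\varepsilon$ with $C_\varepsilon$ independent of $n$. As $\ell_k\le t_{k+1}$,
\[
\err_k^2\ge\|\f{Pr}_k\|^2/C_\varepsilon^2\ge(e^{4\varepsilon(n-k)}-1)/C_\varepsilon^2 .
\]
For large $n$, this exceeds $n^2$ whenever $k\le n-\sqrt n$. For the remaining $k$, we use $\|\f x_k-\f A^\dagger\f b\|\ge\gamma_k$. Altogether,
\[
\min_k\|\f x_k-\f A^\dagger\f b\|\ge(n-\sqrt n)\tanh\varepsilon\ge\Big(1-\frac1{\sqrt n}\Big)\frac{\tanh\varepsilon}{2\varepsilon}\cdot\frac\delta\mu\log\frac{\|\f b\|}\delta .
\]
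Letting $n\to\infty$ and then $\varepsilon\to0$ shows that the coefficient $\frac12$ is sharp.

\subsection{The Residual Bound in \texorpdfstring{\cref{cor:res}}{Corollary 2}}\label{sec:ex:res}
Given $\kappa>1$, let $\theta=2\arctan\kappa^{-1/2}$ and $N=N(\theta)$. Take $n_\theta$ segments of length $1/N$, followed by one of length $(N-n_\theta)/N$ if this is positive, and take $m_j=1/\ell_{j-1}+1/\ell_j$. Then \cref{eq:pencil} reads $\f{Hh}=(1-\lambda)\f h$, where
\[
(\f{Hh})_j=\frac1{m_j}\Big(\frac{h_{j-1}}{\ell_{j-1}}+\frac{h_{j+1}}{\ell_j}\Big).
\]
The positive vector $h_j=\sin j\theta$, $1\le j\le n$, satisfies $\f{Hh}=(\cos\theta)\f h$. Between two equal segments, this is the addition formula. Next to the short segment, it is the identity $N-n_\theta=-\tan(n_\theta\theta)/\tan\theta$. Since $\f H$ is non-negative, its spectral radius is $\cos\theta$. Since it is tridiagonal with zero diagonal, its spectrum is symmetric about zero.

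The PSD matrix from \cref{lem:real} therefore has condition number $(1+\cos\theta)/(1-\cos\theta)=\kappa$, and $\min_k\|\f r_k\|^2=\delta^2/\max_k\ell_k=N\delta^2$. When $\pi/\theta$ is an integer, this system is, up to scaling, the one-dimensional discrete Poisson equation with Neumann conditions and a point source at one end.

\section{Conclusion}
Although CG cannot solve an inconsistent symmetric system, it passes within $(\pi/\sqrt3)\|\f A^\dagger\|\|\f b^\perp\|$ of a normal solution. Up to the constant, this is the error that a consistent perturbation of $\f b$ of the same size could cause. The smallest residual, by contrast, can exceed $\|\f b^\perp\|$ by a factor of order $\kappa^{1/4}$ for PSD matrices and $\kappa^{1/2}$ for indefinite ones, and by no more. We have not optimized the constants $10$ and $5$ in \cref{cor:stop} and \cref{thm:pinv}, and we have determined the worst-case residual for indefinite matrices only asymptotically. We have not studied finite precision arithmetic.

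\appendix
\section{Proof of the Averaging Inequality}\label{sec:appendix}
We prove \cref{lem:avg} by writing the difference between the two sides of \cref{eq:avg} as a sum of squares. On $(0,T)$, put
\[
\sigma=t(1-t),\qquad\eta=\frac{\sigma'}\sigma=\frac1t-\frac1{1-t},\qquad\zeta=\omega\cot\omega t-\eta,\qquad Y=W-t .
\]
The definitions of $f$ and $W$ give
\begin{equation}\label{eq:ode}
f'-\eta f=\zeta f,\qquad(\sigma W)'=f^2-t^2,\qquad(\sigma Y)'=f^2-2\sigma,\qquad W'=\frac{f^2}\sigma-1-\eta Y .
\end{equation}
Throughout, $\omega\ge\pi$ and $a^2\ge\frac23$. If $T\le\frac12$, then $a>1$.

\paragraph{Step 1: bounds for $\zeta$.}
Let $0<t\le\min\{T,\frac12\}$, so that $x=\omega t\le\pi/2$. The partial fraction expansion of the cotangent gives
\[
\pi\cot\pi t-\eta=(1-2t)\sum_{j\ge1}\frac1{j(j+1)+\sigma}\in[0,1].
\]
Since $x\cot x$ decreases, $\omega\cot\omega t\le\pi\cot\pi t$. Since $1/x-\cot x$ increases and $\eta\le1/t$, we have $\zeta\ge-\omega(1/x-\cot x)\ge-2\omega/\pi$. Thus
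\begin{equation}\label{eq:zeta}
-2\omega/\pi\le\zeta\le1,\qquad\text{and}\quad\zeta\ge0\ \text{ if }T=1 .
\end{equation}

\paragraph{Step 2: properties of $W$.}
Clearly $W(0+)=0$. If $T\le\frac12$, then $\int_0^Tf^2=a^2T/2=T(1-T)+T^3/3$, so $W(T)=1$. If $T=1$, then $f^2-2\sigma$ is symmetric about $\frac12$ and has integral zero. In that case $Y(1-t)=-Y(t)$, so $W(1-)=1$ and $W'$ is symmetric about $\frac12$.

Let $0<t\le\min\{T,\frac12\}$. From $\sin x\ge2x/\pi$, we get $f^2\ge4a^2t^2\ge\frac83t^2$. We also have $\int_0^tf^2\le tf(t)^2/2$, which is equivalent to $x\cos^2x\le\sin x\cos x$. Therefore
\[
\sigma^2W'=\sigma(f^2-t^2)-(1-2t)\int_0^t\big(f(s)^2-s^2\big)\,ds\ge\frac58\sigma f^2-\frac12\sigma f^2=\frac18\sigma f^2 .
\]
So $W$ increases on $(0,T)$. If $T\le\frac12$, then $f\ge t/T$, which gives $W'\ge t/(8T^2)$.

If $T=1$, the logarithmic derivative of $f^2/\sigma$ is $\eta+2\zeta>0$ on $(0,\frac12)$. Hence $(\sigma Y)'$ changes sign once there, from negative to positive. As $\sigma Y$ vanishes at $0$ and $\frac12$, we get $Y\le0$ on $(0,\frac12)$, and so $Y\ge0$ on $(\frac12,1)$.

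\paragraph{Step 3: the left-hand side of \cref{eq:avg}.}
Away from the nodes, define
\[
u(t)=\frac1t\sum_{t_j<t}m_jt_j^2,\qquad v(t)=\frac1{1-t}\sum_{t_j>t}m_j(1-t_j)^2,\qquad D=u-v,\qquad S=(1-t)u+tv .
\]
Then
\begin{equation}\label{eq:V}
V(t)=\int_0^tu^2+\int_t^1v^2+\sigma(t)D(t)^2 .
\end{equation}
To check this, regard both sides as quadratic forms in the masses, and compare their entries at nodes $s\le s'$. The entry on the left is $s(1-s')\psi_t(s)\psi_t(s')$. If $s'<t$, the entry on the right is $s^2s'^2\big(\frac1{s'}-\frac1t+\frac{1-t}t\big)=s^2s'(1-s')$. If $s<t<s'$, it is $-s^2(1-s')^2$. Both agree with the left, and the case $t<s$ follows by reflection.

Since $u=S+tD$ and $v=S-(1-t)D$, the second identity in \cref{eq:ode} gives
\[
(1-W)u^2+Wv^2+\sigma W'D^2=S^2-2YSD+f^2D^2 .
\]
Integrating \cref{eq:V} against $W'$, we obtain
\begin{equation}\label{eq:left}
\int_0^TVW'=\int_0^T\big(S^2-2YSD+f^2D^2\big)+\int_T^1v^2 .
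\end{equation}

\paragraph{Step 4: completing the square.}
Let $\phi=\sum_jm_jf(t_j)(t_j-1_{(0,t_j)})$. Expanding the square shows that $Q(f)=\int_0^1\phi^2$. At the node $t_j$, the functions $u$, $v$, $D$ and $\phi$ jump by $m_jt_j$, $-m_j(1-t_j)$, $m_j$ and $m_jf(t_j)$, respectively. Hence $S$ and $\chi=\phi-fD$ extend continuously across the nodes. Between nodes, $u'=-u/t$, $v'=v/(1-t)$ and $\phi'=0$, so
\[
D'=-S/\sigma,\qquad S'=-2D-\eta S,\qquad\chi'=fS/\sigma-f'D .
\]
On $(0,T)$, define the continuous functions $E=(ff'-2Y)/4$ and $H=ES^2-fS\chi$. Differentiation gives
\[
H'=\big(E'-2\eta E-f^2/\sigma\big)S^2+2YSD+2fD\chi-\zeta fS\chi .
\]
Since $\phi^2=\chi^2+2fD\chi+f^2D^2$, it follows that
\begin{equation}\label{eq:square}
\phi^2-\big(S^2-2YSD+f^2D^2\big)=H'+\big(\chi+\tfrac12\zeta fS\big)^2+\Gamma S^2,
\end{equation}
where $\Gamma=f^2/\sigma-1-E'+2\eta E-\frac14\zeta^2f^2$. By \cref{eq:ode},
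\begin{align*}
\Gamma&=\tfrac32W'-\tfrac12+\tfrac14\big((f')^2-ff''-2\zeta ff'-\zeta^2f^2\big)\\
&=\tfrac32W'-\tfrac12+\tfrac14a^2\big(\omega^2-\omega\zeta\sin2\omega t-\zeta^2\sin^2\omega t\big).
\end{align*}
Let $t\le\min\{T,\frac12\}$, so that $\sin2\omega t\ge0$. By \cref{eq:zeta}, the last bracket is at least $\omega^2-\omega-1>5$ if $\zeta\ge0$, and at least $\omega^2(1-4/\pi^2)>5$ if $\zeta<0$. Hence $\Gamma\ge-\frac12+\frac56>0$. If $T=1$, then $\Gamma$ is symmetric about $\frac12$. So $\Gamma>0$ on all of $(0,T)$.

Near $0$, we have $S=tv$, while $E$ and $\chi$ are bounded. Thus $H(0+)=0$, and \cref{eq:left,eq:square} give
\begin{equation}\label{eq:bdry}
Q(f)-\int_0^TVW'\ge H(T-)+\int_T^1(\phi^2-v^2).
\end{equation}

\paragraph{Step 5: the boundary term.}
If $T=1$, then $S=(1-t)u$ near $1$, so the right-hand side of \cref{eq:bdry} is zero.

Let $T\le\frac12$ and $c=a/(1-T)>1$, so that $f=c(1-t)$ on $[T,1]$. On this interval, $\xi=\phi+cv=\chi+cS$ is continuous, and $\xi'=cv/(1-t)$ between nodes. Hence $((1-t)\xi^2)'=c^2v^2-\phi^2$, and
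\[
\int_T^1(\phi^2-v^2)\ge\int_T^1(\phi^2-c^2v^2)=(1-T)\,\xi(T)^2 .
\]
Since $f'(T-)=0$ and $Y(T)=1-T$, we have $H(T-)=-(1-T)(\frac12S^2+cS\chi)$, with $S$ and $\chi$ evaluated at $T$. The right-hand side of \cref{eq:bdry} is therefore at least
\[
(1-T)\Big[\big(\chi+\tfrac12cS\big)^2+\big(\tfrac34c^2-\tfrac12\big)S^2\Big]\ge0 .
\]
This proves \cref{eq:avg} and completes the proof of \cref{lem:avg}.\qed

\end{document}
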